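# A sharp stability criterion for certainty equivalence tracking under quantized observations

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper determines when the certainty equivalence tracker, run without probing, switching or input saturation, can be stable under a fixed finite quantizer. The plants are stable, linear and minimum phase, the references are bounded, and the noise is i.i.d. with a known positive continuous density. Suppose that one observation changes the predicted output by $O(\rho\chi(\rho))$, where $\rho$ is the size of the regressor and $\chi$ is nonincreasing. Consider finite impulse responses of any order $d\ge2$, in parameter sets such as $[1,B]\times[-B,B]^{d-1}$ with $B\ge3$. Then a consistent estimator of this kind that keeps the input almost surely bounded exists if and only if $\int_1^\infty\chi(t)\,dt/t=\infty$. On such sets, the gradient and quasi-Newton trackers therefore explode with positive probability for some bounded references. So does the penalized maximum likelihood tracker under log-concave noise. In the other direction, an estimator is constructed that needs no projection, no excitation, and no knowledge of the order or of the sign of the input gain. Almost surely, it gives a bounded input, a vanishing excess tracking error and polylogarithmic regret.

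## 1 Introduction

The basic design rule of adaptive control is certainty equivalence: estimate the plant, and apply the control that would be optimal if the estimate were correct. With exact output measurements, this rule underlies the self-tuning regulator [1]. For minimum phase plants, its global stability was proved for the stochastic gradient estimator in [2], and for least squares with a known input gain in [3]. These results do not assume bounded signals. If the signals grow, the prediction error grows with them and corrects the estimate.

Many sensors report only which of finitely many intervals contains the output [4]. Adaptive tracking with such sensors was first studied for first-order systems [5] and for periodic references [6, 7]. Kong and Wang [8] treated non-periodic, persistently exciting references for second-order systems. They bounded the input by projecting the estimate onto a set on which the control recursion is a contraction. They asked whether the projection can be removed and whether higher orders can be handled.

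Boundedness is also the obstacle in the other work closest to this paper. The estimators of [9, 10] and the recent projection-free estimator of [11] are analyzed for bounded regressors, and the tracking theorem of [10] assumes boundedness as well. Zhang and Guo [12] treated general stable minimum phase plants. They observed that the growth of a certainty equivalence input is hard to control, and they switched between that input and random excitation. Their regret bound is $O(n^{1/2+\eta})$, with $\eta>0$ arbitrarily small. Two questions remain.

- Do the standard estimators stabilize the certainty equivalence loop, as they do with exact measurements?
- If they do not, what must an estimator do, and can it do so without prior knowledge of the plant?

This paper answers both questions. Its contributions are as follows.

i) **Model and problem.** The control law is the unmodified certainty equivalence law, and only the estimator is designed. The noise law is known. The reference is any bounded sequence, and the plant is stable and minimum phase, of arbitrary order.

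ii) **Method.** An estimator is classified by how much one observation can change its prediction. If this reaction is too weak, the loop has a region of exponential growth that no sequence of observations can leave. Consistency at a non-minimum phase parameter then gives a route into that region. For stability, the gains depend on the uncertainty in the current direction, and the regressor is normalized by the largest past input.

iii) **Results.** Theorem 1 gives the integral criterion, for finite orders and parameter sets satisfying Assumptions 4 and 5. Theorem 2 removes all prior information and lowers the almost sure regret bound of [12] to $o(\ln^{2+\eta}n)$, for fixed thresholds and i.i.d. noise. Theorem 3 gives optimality in the mean square index of [8], for every finite order and any convex compact parameter set with positive input gain. Theorem 4 answers the two questions of [8], in the almost sure sense, with a first-order recursion.

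Several tools come from earlier work. Logarithmic weights are used in weighted least squares [13, 14] and in its nonlinear version [15]. Weights that depend on the uncertainty of the current regressor are used for bandits in [16]. The determinant argument goes back to [17]. The use of record times is a form of the key technical lemma in [18], where covariance resetting is also described. An instability of least squares with exact measurements was studied in [19], but it concerns specially chosen disturbance sequences.

Section 2 formulates the problem, and Section 3 gives the algorithms. Section 4 proves the main results. Section 5 proves that several standard schemes are unstable, and Section 6 concludes.

**Notations.** The Euclidean norm is $\|\cdot\|$, and $\|x\|_R^2=x^\top Rx$. The letters $K$ and $c$ denote positive deterministic constants that may change from line to line. Constants in almost sure $O(\cdot)$ statements may be random. The $i$-th entry of $\hat\theta(k)$ is $\hat\theta(i,k)$, and $\tilde\theta(k)=\hat\theta(k)-\theta$.

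## 2 Problem formulation

For $2\le d\le\infty$, consider
$$
y(k)=\phi^\top(k)\theta+w(k),\qquad S(k)=\sum_{p=1}^m I_{\{y(k)>C_p\}},\qquad k\ge1. \tag{1}
$$
The entries of $\phi(k)$ are $u(k-i+1)$, $1\le i\le d$, and $u(s)=0$ for $s\le0$. The thresholds $C_1<\dots<C_m$ are known, with $m\ge1$, and only $S(k)$ is observed. Let $\mathcal F_k=\sigma\{w(j):j\le k\}$.

**Assumption 1.** The noise is i.i.d. with mean zero and finite variance $\sigma^2$. Its distribution function $F$ is known and has a continuous, strictly positive density $f$.

**Assumption 2.** The reference $\{y^*(k)\}$ is deterministic and bounded. The value $y^*(k)$ is available when $u(k)$ is chosen.

**Assumption 3.** The function $G(\zeta)=\sum_i\theta(i)\zeta^{i-1}$ has no zero in $|\zeta|\le1$. If $d=\infty$, the entries $\theta(i)$ decay exponentially, at an unknown rate.

**Remark 1.** The case $d=\infty$ covers every transfer function $B(\zeta)/A(\zeta)$ with stable polynomials $A$ and $B$ of unknown degrees. This is the class of plants in [12].

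Throughout, the closed loop is formed with the certainty equivalence law
$$
u(k)=\frac{y^*(k)-\sum_{i\ge2}\hat\theta(i,k-1)u(k-i+1)}{\hat\theta(1,k-1)},
\quad\text{that is,}\quad \phi^\top(k)\hat\theta(k-1)=y^*(k). \tag{2}
$$
Let $e(k)=\phi^\top(k)(\theta-\hat\theta(k-1))$. Under (2), $y(k)-y^*(k)=e(k)+w(k)$, and hence
$$
J(k):=\mathbb E(y(k)-y^*(k))^2=\sigma^2+\mathbb Ee^2(k).
$$
The regret is $\sum_{k\le n}e^2(k)$. Some of the results use a known parameter set.

**Assumption 4.** The order $d$ is finite, and $\theta$ belongs to a known convex compact set $\Omega$ on which $\vartheta(1)\ge\underline b>0$.

**Assumption 5.** The set $\Omega$ contains a minimum phase point. It also contains a point $\theta^\circ=b^\circ[1,-\lambda,0,\dots,0]^\top$ with $|\lambda|>1$ and $\kappa(|\lambda|)<1$, where
$$
\kappa(t)=\sum_{i=3}^d(i-2)\,c_i\,t^{1-i},\qquad c_i=\max_{\vartheta\in\Omega}\frac{|\vartheta(i)|}{\vartheta(1)} .
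$$

**Remark 2.** Assumption 5 is used only to prove instability. For $d=2$ we have $\kappa=0$, so it says that $\Omega$ has points on both sides of the minimum phase boundary. For every $d$, it holds for $\Omega=[1,B]\times[-B,B]^{d-1}$ with $B\ge3$, because $\kappa(B)\le B/(B-1)^2<1$.

**Definition 1.** An *estimator on $\Omega$* is a sequence of maps that assign $\hat\theta(k)\in\Omega$ to the data $\{u(j),S(j):j\le k\}$, for $k\ge0$.

(a) It is *consistent* if $\hat\theta(k)\to\theta$ in probability for every $\theta\in\Omega$ and every periodic open-loop input whose regressors $\phi(k)$, $k\ge d$, span $\mathbb R^d$.

(b) Its *reaction* is $r(k)=\phi^\top(k)(\hat\theta(k)-\hat\theta(k-1))$. Let $\rho(k)=\max\{1,\|\phi(k)\|_\infty\}$, and let $\chi:[1,\infty)\to(0,1]$ be nonincreasing. The estimator has *profile $\chi$* if for every $Y>0$ there is $K_Y$ such that, for all data and all $k$,
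$$
|\phi^\top(k)\hat\theta(k-1)|\le Y\quad\Longrightarrow\quad |r(k)|\le K_Y\,\rho(k)\,\chi(\rho(k)).
$$

(c) It is *self-stabilizing* if (2) gives $\sup_k|u(k)|<\infty$ a.s. for every bounded reference and every minimum phase $\theta\in\Omega$.

**Problem 1.** Determine the profiles for which a consistent, self-stabilizing estimator exists. Then make (2) stable and asymptotically optimal when no parameter set is known.

## 3 Adaptive control algorithms

Define
$$
g(x)=\sum_{p=1}^m[1-F(C_p-x)],\qquad \varepsilon(k)=S(k)-g(\phi^\top(k)\hat\theta(k-1)).
$$
Then $|\varepsilon(k)|\le m$, however large the prediction error is. Both algorithms compensate for this by using the size of the input.

Fix weights $\omega_i>0$ with $\sum_i\omega_i=1$, and an exponent $\nu$, as follows. If $d<\infty$, take $\omega_i=1/d$ and $\nu=1$. If $d=\infty$, take any $\nu>2$ and $\omega_i$ proportional to $\exp(-i^{1/(\nu-1)})$. In both cases,
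$$
\Gamma(t):=\sum_i\ln(1+t\omega_i)\le K\ln^\nu(2+t),\qquad t\ge0. \tag{3}
$$
Indeed, for $d=\infty$, each term with $i\le(2\ln(2+t))^{\nu-1}$ is at most $\ln(2+t)$. Each remaining term is at most $K\exp(-i^{1/(\nu-1)}/2)$.

**Algorithm 1.** The *projected version* uses the set $\Omega$ of Assumption 4 and a profile $\chi$. The *free version* uses no set and takes $\chi\equiv1$.

**Step 1** (Initialization). Choose $\delta>0$ and $P(0)=\operatorname{diag}(\omega_i)$. In the projected version, take $\hat\theta(0)\in\Omega$. In the free version, take any finitely supported $\hat\theta(0)$ with $\hat\theta(1,0)\ne0$. Set $k=1$.

**Step 2** (Control). Apply (2) and observe $S(k)$.

**Step 3** (Gains). Compute
$$
M(k)=\max\{1,|u(1)|,\dots,|u(k)|\},\qquad z(k)=\frac{\phi(k)}{M(k)},\qquad q(k)=z^\top(k)P(k-1)z(k),
$$
$$
L(k)=1-\ln q(k),\qquad b(k)=\frac{\chi(M(k))}{L(k)^{\nu+2\delta}},\qquad a(k)=\frac{b(k)}{L(k)^{\delta}} .
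$$
If $q(k)=0$, set $a(k)=b(k)=0$. Note that $q(k)$, $a(k)$ and $b(k)$ lie in $[0,1]$.

**Step 4** (Identification). Set
$$
\begin{aligned}
P^{-1}(k)&=P^{-1}(k-1)+a(k)z(k)z^\top(k),\\
\hat\theta(k)&=\Pi_k\big(\hat\theta(k-1)+b(k)P(k)z(k)\varepsilon(k)\big).
\end{aligned}\tag{4}
$$
In the projected version, $\Pi_k$ is the projection onto $\Omega$ in the norm $\|\cdot\|_{P^{-1}(k)}$. In the free version, it is the identity, except that a first entry exactly equal to zero is replaced by $2^{-k}$.

**Step 5** (Iteration). Increase $k$ by one and go to Step 2.

When $d=\infty$, only the first $k$ coordinates have changed by time $k$. Each step is therefore a finite computation, whose size grows with $k$.

**Algorithm 2.** Let $d<\infty$, $\gamma\in(1/2,1]$ and $\hat\theta(1,0)\ne0$. Replace Steps 3 and 4 by
$$
N(k)=1+\|\phi(k)\|^2,\qquad H(k)=k^\gamma+\max_{j\le k}N(j),\qquad T(k)=1+\sum_{j\le k}\frac{N^2(j)}{H^2(j)},
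$$
$$
\hat\theta(k)=\hat\theta(k-1)+\frac{\sqrt{N(k)}}{H(k)T(k)}\,\phi(k)\varepsilon(k). \tag{5}
$$
A zero first entry is again replaced by $2^{-k}$. One step takes $O(d)$ operations.

## 4 Main results

We use the nonexpansiveness of projections onto closed convex sets, and the following two known results.

**Lemma 1.** i) (Robbins and Siegmund [20].) Let $V_k\ge0$ be adapted, and let $\alpha_k,\beta_k,\psi_k\ge0$ be predictable, with $\sum(\alpha_k+\beta_k)<\infty$ a.s. If
$$\mathbb E[V_k|\mathcal F_{k-1}]\le(1+\alpha_k)V_{k-1}+\beta_k-\psi_k,$$
then $V_k$ converges to a finite limit and $\sum\psi_k<\infty$ a.s.

ii) (Dubins and Savage [21].) For square integrable martingale differences $\xi_k$ and constants $x,s>0$,
$$
\mathbb P\Big(\exists n:\ \sum_{k\le n}\xi_k\ge x+s\sum_{k\le n}\mathbb E[\xi_k^2|\mathcal F_{k-1}]\Big)\le\frac1{1+xs}.
$$

Write
$$
h(k)=\mathbb E[\varepsilon(k)|\mathcal F_{k-1}]=g(\phi^\top(k)\theta)-g(\phi^\top(k)\hat\theta(k-1)),
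$$
$$
\bar e(k)=\frac{e(k)}{M(k)},\qquad \mathcal E(k)=\max\{1,|e(1)|,\dots,|e(k)|\},
$$
with $M(0)=\mathcal E(0)=1$. Call $k$ a *record* if $\mathcal E(k)>\mathcal E(k-1)$.

**Proposition 1.** Let Assumption 1 hold.

i) For each $Y>0$ there is $c_Y>0$ such that, if $|\phi^\top(k)\theta|\le Y$ or $|\phi^\top(k)\hat\theta(k-1)|\le Y$, then
$$
e(k)h(k)\ge c_Y\min\{e^2(k),|e(k)|\}. \tag{6}
$$

ii) Under Assumptions 2 and 3 and the law (2), there is a constant $K_1\ge1$ with
$$
K_1^{-1}\mathcal E(k)\le M(k)\le K_1\mathcal E(k). \tag{7}
$$
In particular, $|\bar e(k)|\ge1/K_1$ at every record.

iii) If also Assumption 4 holds and all estimates lie in $\Omega$, there is a constant $\Lambda>1$ with $M(k)\le\Lambda M(k-1)$ and $\mathcal E(k)\le\Lambda\mathcal E(k-1)$.

*Proof.* i) The function $g$ is increasing, and $g'$ has a positive minimum on $[-Y-1,Y+1]$.

ii) The sequence $y^*+e$ is obtained by filtering $u$ through $G$ from zero initial conditions. Both $G$ and $1/G$ are analytic in a neighborhood of the closed unit disc, so their coefficients are summable. Since $y^*$ is bounded, (7) follows.

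iii) The first bound follows from (2), since $\Omega$ is bounded and $\hat\theta(1,k-1)\ge\underline b$. The second follows from (7), after enlarging $\Lambda$. ∎

The next proposition is deterministic and holds for every input.

**Proposition 2.** The gains of Algorithm 1 satisfy
$$
\sum_{k:\,q(k)\ge1/t}a(k)q(k)\le K(1+\ln t)^\nu\quad(t\ge1),\qquad \sum_kb^2(k)q(k)\le K. \tag{8}
$$
In particular, for each $q_0>0$, the sums of $a(k)$ and of $\chi(M(k))$ over $\{k:q(k)\ge q_0\}$ are bounded by a constant that does not depend on the data.

*Proof.* Let $\mathcal I$ be a finite set of times with $q(k)\ge1/t$, and put $\Sigma=\sum_{k\in\mathcal I}a(k)q(k)$. If $d=\infty$, restrict all matrices to the first $\max\mathcal I$ coordinates. Define
$$
R_k=P^{-1}(0)+\sum_{j\in\mathcal I,\ j\le k}a(j)z(j)z^\top(j)\le P^{-1}(k).
$$
For $k\in\mathcal I$,
$$
\frac{\det R_k}{\det R_{k-1}}=1+a(k)z^\top(k)R_{k-1}^{-1}z(k)\ge1+a(k)q(k)\ge\exp\big(a(k)q(k)/2\big).
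$$
The entries of $z(k)$ have modulus at most one, and $\sum_{k\in\mathcal I}a(k)\le t\Sigma$. Hadamard's inequality and (3) therefore give
$$
\Sigma\le2\Gamma(t\Sigma)\le K\big(\ln t+\ln(2+\Sigma)\big)^\nu\le K(1+\ln t)^\nu+\Sigma/2 .
$$
This proves the first bound.

Next, $b^2(k)q(k)\le L(k)^{-\nu-\delta}a(k)q(k)$. By the first bound, the times with $2^j\le L(k)<2^{j+1}$ contribute at most $K2^{-j(\nu+\delta)}2^{(j+1)\nu}$. This is summable over $j\ge0$.

Finally, on $\{q(k)\ge q_0\}$ we have $a(k)\le a(k)q(k)/q_0$ and $\chi(M(k))\le(1-\ln q_0)^{\nu+3\delta}a(k)$. ∎

Let $V(k)=\|\tilde\theta(k)\|^2_{P^{-1}(k)}$. For $d=\infty$, it is finite because $\theta(i)$ decays exponentially. By the Cauchy–Schwarz inequality,
$$
\bar e^2(k)\le V(k-1)\,q(k). \tag{9}
$$

**Proposition 3.** Let Assumption 1 hold, and run (4) with a predictable input, taking $\theta\in\Omega$ in the projected version. Suppose that $V(0)<\infty$, and that there are constants $Y$ and $K_0\ge1$ such that (6) holds and $|\bar e(k)|\le K_0$ for all $k$. Then, almost surely,
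$$
\sup_kV(k)<\infty,\qquad\sum_kb(k)\bar e^2(k)<\infty .
$$

*Proof.* We omit the time argument $k$ where no confusion can arise. Since $M\ge1$, we have $\min\{e^2,|e|\}\ge e^2/(K_0M)$. By (6),
$$
\psi(k):=b\,\bar e\,h\ge c_*\,b\,\bar e^2,\qquad c_*=c_Y/K_0 .
$$
Ignore for the moment the replacement of a zero entry. Expanding (4) gives
$$
V(k)\le V(k-1)+a\bar e^2-2b\bar e\varepsilon+m^2b^2q .
$$
There is $q_*>0$ such that $a\le c_*b/2$ whenever $q<q_*$. Hence
$$
V(k)\le V(k-1)-\tfrac32\psi(k)+2\xi(k)+\beta(k), \tag{10}
$$
where
$$
\xi(k)=b\,\bar e\,(h-\varepsilon),\qquad \beta(k)=K_0^2\,a\,I_{\{q\ge q_*\}}+m^2b^2q .
$$
The $\xi(k)$ are martingale differences. The $\beta(k)$ are predictable, and $\sum_k\beta(k)\le K$ by Proposition 2.

Replacing a zero entry moves the estimate by at most $\alpha_k=2^{-k}(\omega_1^{-1}+k)^{1/2}$ in the norm $\|\cdot\|_{P^{-1}(k)}$. It changes $V$ to at most $(1+\alpha_k)V+\alpha_k+\alpha_k^2$. Since $\sum\alpha_k<\infty$, Lemma 1 i) applies. ∎

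**Proposition 4.** Let Assumptions 1–3 hold. Use either the free version of Algorithm 1, or its projected version under Assumption 4 with $\int_1^\infty\chi(t)\,dt/t=\infty$. Then, almost surely,
$$
\sup_k|u(k)|<\infty,\qquad e(k)\to0,\qquad\sum_{k\le n}e^2(k)=o(\ln^{\nu+2\delta}n). \tag{11}
$$

*Proof.* Proposition 3 applies by (2) and (7). Fix a sample path on which its conclusions hold. At a record, $|\bar e(k)|\ge1/K_1$. By (9), there is therefore $q_0>0$ such that $q(k)\ge q_0$ at all records. Proposition 2 gives
$$
\sum_{k\text{ a record}}\chi(M(k))<\infty. \tag{12}
$$
In the free version, $\chi\equiv1$, so there are finitely many records. In the projected version, $M(k)\le K_1\Lambda^j$ at the $j$-th record, by Proposition 1. Divergence of the integral implies $\sum_j\chi(K_1\Lambda^j)=\infty$, so (12) again allows only finitely many records. Thus $\mathcal E(k)$ is bounded, and by (7) so is $M(k)$.

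It follows that $\chi(M(k))$ is bounded away from zero. Proposition 2 now gives $q(k)\to0$, and (9) gives $e(k)\to0$.

By (9), the times with $q(k)<k^{-2}$ make a finite contribution to $\sum e^2(k)$. At all other times,
$$b(k)\ge\chi\big(\sup_jM(j)\big)(1+2\ln k)^{-\nu-2\delta}.$$
Proposition 3 therefore gives $\sum_ke^2(k)(1+2\ln k)^{-\nu-2\delta}<\infty$. Kronecker's lemma completes the proof. ∎

We now state the stability criterion.

**Theorem 1.** Let Assumptions 1, 4 and 5 hold. A consistent, self-stabilizing estimator with profile $\chi$ exists if and only if
$$
\int_1^\infty\frac{\chi(t)}{t}\,dt=\infty. \tag{13}
$$
More precisely, the following assertions hold.

i) If (13) holds, the projected version of Algorithm 1 is consistent and has profile $\chi$. It satisfies (11), with $\nu=1$, for every bounded reference and every minimum phase $\theta\in\Omega$.

ii) Suppose that (13) fails, and take any consistent estimator with profile $\chi$. Every bounded reference can be changed at finitely many times so that, for every $\theta\in\Omega$,
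$$
\mathbb P\Big(\liminf_{k\to\infty}|u(k)|^{1/k}>1\Big)>0 .
$$
If $\theta$ is minimum phase, the regret grows exponentially on this event.

*Proof.* i) Proposition 4 gives (11). Since $\hat\theta(k-1)\in\Omega$, nonexpansiveness gives
$$\|\hat\theta(k)-\hat\theta(k-1)\|_{P^{-1}(k)}\le m\,b(k)\sqrt{q(k)}.$$
Also, $q(k)\le\rho^2(k)/M^2(k)$ and $\rho(k)\le M(k)$. Therefore
$$
|r(k)|\le m\,M(k)b(k)q(k)\le m\,\rho(k)\chi(\rho(k)).
$$

Now take a periodic input with spanning regressors and any $\theta\in\Omega$. Both $\phi^\top(k)\theta$ and $e(k)$ are bounded, so $\sup_kV(k)<\infty$ a.s. by Proposition 3. As $M(k)$ is eventually constant, Proposition 2 gives $q(k)\to0$. The matrices $P(k)$ decrease, and a spanning set of regressors recurs. Hence $P(k)\to0$, and $\|\tilde\theta(k)\|^2\le\|P(k)\|V(k)\to0$ a.s.

ii) Let $Y>0$ bound the given reference. Choose $\eta>0$ so that
$$\ell:=|\lambda|-\eta>1,\qquad \kappa_0:=\kappa(\ell)<1.$$
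For $U\ge1$, put
$$
\Xi_j=\frac1{\underline b}\left[\frac{2Y}{U\ell^{j}}+K_Y(|\lambda|+\eta)\,\chi(U\ell^{j})\right],\qquad\Xi=\sum_{j\ge0}\Xi_j .
$$
Because (13) fails and $\chi$ is nonincreasing, $\Xi\to0$ as $U\to\infty$. Fix $U$ such that $\Xi+Y/(\underline bU)\le(1-\kappa_0)\eta/2$. The set
$$
\mathcal N=\Big\{\vartheta\in\Omega:\ \Big|\lambda+\sum_{i=2}^d\frac{\vartheta(i)}{\vartheta(1)}\lambda^{2-i}\Big|<\frac{(1-\kappa_0)\eta}2\Big\}
$$
is a relative neighborhood of $\theta^\circ$.

*A region that cannot be left.* Suppose that at some time $n$,
$$
\big(u(n-d+1),\dots,u(n-1)\big)=(U,U\lambda,\dots,U\lambda^{d-2}),\qquad\hat\theta(n-1)\in\mathcal N. \tag{14}
$$
Suppose also that (2) is applied with $|y^*(k)|\le Y$ for all $k\ge n$. Put $\lambda_k=u(k)/u(k-1)$ for $k\ge n$, put $\lambda_k=\lambda$ for $k<n$, and let $D_k=|\lambda_k-\lambda_{k-1}|$. We claim that, whatever the later observations are,
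$$
\sum_{k=n}^{n'}D_k\le\eta\qquad\text{for all }n'\ge n. \tag{15}
$$
By (2) and (14), $D_n\le(1-\kappa_0)\eta/2+Y/(\underline bU)$. Thus $D_n+\Xi\le(1-\kappa_0)\eta$, and (15) holds for $n'=n$.

Assume (15) for some $n'$, and let $n\le k\le n'$. Then
$$\ell\le|\lambda_k|\le|\lambda|+\eta,\qquad |u(k-1)|\ge U\ell^{k-n},\qquad \rho(k)=|u(k)|.$$
The same estimate $\hat\theta(k)$ satisfies the two equations
$$
\phi^\top(k+1)\hat\theta(k)=y^*(k+1),\qquad\phi^\top(k)\hat\theta(k)=y^*(k)+r(k).
$$
Divide the first by $u(k)$ and the second by $u(k-1)$, and subtract. The terms containing $\hat\theta(2,k)$ cancel, which leaves
$$
\hat\theta(1,k)(\lambda_{k+1}-\lambda_k)
=\sum_{i=3}^d\hat\theta(i,k)\frac{\lambda_k-\lambda_{k+2-i}}{\prod_{j=k+2-i}^k\lambda_j}
+\frac{y^*(k+1)}{u(k)}-\frac{y^*(k)+r(k)}{u(k-1)} .
$$
The profile bound applies at time $k$, because $|\phi^\top(k)\hat\theta(k-1)|\le Y$. Hence
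$$
D_{k+1}\le\sum_{i=3}^dc_i\,\ell^{1-i}\sum_{j=k+3-i}^kD_j+\Xi_{k-n}.
$$
Summing over $n\le k\le n'$, and using $D_j=0$ for $j<n$, gives
$$
\sum_{k=n}^{n'+1}D_k\le D_n+\kappa_0\sum_{k=n}^{n'}D_k+\Xi\le\eta .
$$
This proves (15). Consequently, $|u(k)|\ge U\ell^{k-n+1}$ for all $k\ge n$.

*A route into the region.* Consider the periodic input whose period consists of $U,U\lambda,\dots,U\lambda^{d-2}$ followed by $d$ zeros. The regressors at the first $d$ times of a period form a triangular matrix with diagonal entries $U$, so they span $\mathbb R^d$.

Apply consistency at the parameter $\theta^\circ$. It gives a time $n\equiv d\pmod{2d-1}$ and symbols $s_1,\dots,s_{n-1}$ for which this input produces $\hat\theta(n-1)\in\mathcal N$. These data satisfy (14). For $k<n$, redefine $y^*(k)$ as the number $\phi^\top(k)\hat\theta(k-1)$ computed from these data.

Now close the loop with this reference and any $\theta\in\Omega$. On the event $\{S(k)=s_k,\ k<n\}$, induction shows that (2) reproduces the periodic input up to time $n-1$. This event has positive probability, because $f>0$ makes every symbol possible at every step. On it, (14) holds and the input grows exponentially. If $\theta$ is minimum phase, (7) shows that the regret does too. ∎

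**Remark 3.** The profile $(1+\ln t)^{-1}$ satisfies (13), while $(1+\ln t)^{-1-\eta}$ does not. An estimator must therefore be able to move its prediction by almost the full size of the regressor, although the observation is bounded. Assertion ii) applies even when $\hat\theta(0)=\theta$. The modified terms of the reference depend on the estimator and may be large, but they do not depend on the plant.

The next result needs no parameter set. For $d<\infty$ and $k\ge d$, let $\mathcal Y(k)=[y^*(k),\dots,y^*(k-d+1)]^\top$. In closed loop,
$$
\mathcal Y(k)=\sum_{i=1}^d\theta(i)\phi(k-i+1)-[e(k),\dots,e(k-d+1)]^\top. \tag{16}
$$

**Theorem 2.** Under Assumptions 1–3, the free version of Algorithm 1 satisfies, almost surely,
$$
\sup_k|u(k)|<\infty,\qquad\mathbb E[(y(k)-y^*(k))^2|\mathcal F_{k-1}]\to\sigma^2,\qquad\sum_{k\le n}e^2(k)=o(\ln^{\nu+2\delta}n).
$$
Here $\nu=1$ if $d<\infty$, and $\nu$ is any chosen number greater than $2$ if $d=\infty$. If $d<\infty$, then also
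$$
\lambda_{\min}\Big(\sum_{k=d}^n\mathcal Y(k)\mathcal Y^\top(k)\Big)\,\|\tilde\theta(n)\|^2=O(\ln^{1+3\delta}n)\quad\text{a.s.} \tag{17}
$$

*Proof.* The first three assertions are Proposition 4. To prove (17), let $k\le n$. If $q(k)<k^{-2}$, then $(z^\top(k)\tilde\theta(n))^2\le k^{-2}V(n)$, because $P^{-1}(k-1)\le P^{-1}(n)$. Otherwise, $a(k)\ge(1+2\ln n)^{-1-3\delta}$. Moreover, $\sum_{k\le n}a(k)(z^\top(k)\tilde\theta(n))^2\le V(n)$. Since $V$ and $M$ are bounded,
$$
\sum_{k\le n}(\phi^\top(k)\tilde\theta(n))^2=O(\ln^{1+3\delta}n).
$$
By (16), the regret bound and the boundedness of $\tilde\theta(n)$, the same estimate holds with $\mathcal Y(k)$ in place of $\phi(k)$. This gives (17). ∎

Theorem 2 gives no moment bound on the transient. With a parameter set and rare resets of the gain matrix, one obtains such bounds and the unconditional index $J(k)$. Let $B_j=\exp(j^2)$, $j\ge0$, and call the set of times with $B_j\le M(k)<B_{j+1}$ *stage $j$*.

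**Theorem 3.** Let Assumptions 1–4 hold. Use the projected version of Algorithm 1 with $\chi\equiv1$, and replace $P(k-1)$ by $P(0)$ at the first time $k$ of each stage. Then $\sup_k|u(k)|$ has finite moments of all orders, and $J(k)\to\sigma^2$.

*Proof.* The stages are predictable. Proposition 2 and inequalities (9) and (10) hold within each stage, with constants that do not depend on the stage. Just after a reset, $V\le d\,(\operatorname{diam}\Omega)^2$.

When $|e(k)|$ is large, Chebyshev's inequality shows that $S(k)$ takes the corresponding extreme value, except with conditional probability $O(e^{-2}(k))$. Thus $\operatorname{Var}(S(k)|\mathcal F_{k-1})\le K/(1+e^2(k))$. By (6), there is a constant $K_2$ such that, in stage $j$,
$$
\mathbb E[\xi^2(k)|\mathcal F_{k-1}]\le K\,b(k)\frac{\min\{e^2(k),1\}}{M^2(k)}\le\frac{K_2}{B_j}\psi(k).
$$
Apply Lemma 1 ii) with $s=B_j/(2K_2)$, conditionally on the history before the stage. Except with probability at most $2K_2/(xB_j)$, all partial sums within the stage satisfy $\sum\xi\le x+\frac12\sum\psi$. In that case, (10) gives $V\le K+2x$ throughout the stage. Letting $x\to\infty$ shows that $V$ is almost surely bounded in every stage.

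Now take $x=1$. If $V\le K+2$ throughout the stage, then (9) bounds $q(k)$ from below at its records by a deterministic positive constant. By Proposition 2, the stage then contains at most $n_*$ records, with $n_*$ independent of $j$.

Before the stage, $M<B_j$ for $j\ge1$. Proposition 1 therefore gives $M\le K_1^2\Lambda^{n_*+1}B_j$ during the stage and one step beyond it. For all large $j$, say $j\ge j_0$, this is less than $B_{j+1}$, so the stage never ends. For such $j$, no stage can be skipped either. With $M_\infty=\sup_kM(k)$, successive conditioning gives
$$
\mathbb P(M_\infty\ge B_{j+1})\le\prod_{i=j_0}^j\frac{2K_2}{B_i}=\exp\big(-j^3/3+O(j^2)\big).
$$
Hence $M_\infty$ has all moments, and there is almost surely a last stage. In that stage, $V$ is bounded and $q(k)\to0$, so $e(k)\to0$. Since $|e(k)|\le K_1M_\infty$, dominated convergence gives $\mathbb Ee^2(k)\to0$. ∎

Finally, a matrix gain is not needed for stability in the average sense of [2].

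**Theorem 4.** Let $d<\infty$ and let Assumptions 1–3 hold. Algorithm 2 satisfies, almost surely,
$$
\sum_{k\le n}u^2(k)=O(n),\qquad\sum_{k\le n}e^2(k)=o(n^\gamma).
$$
Suppose also that there are $N_0$ and $\delta_y>0$ such that $\sum_{i=k+1}^{k+N_0}\mathcal Y(i)\mathcal Y^\top(i)\ge\delta_yI$ for all $k\ge d$. Then, almost surely, $\hat\theta(k)\to\theta$, the input is bounded, and $e(k)\to0$.

*Proof.* Put $t(k)=N(k)/H(k)\le1$. The step in (5) has length at most $m\,t(k)/T(k)$, and
$$
\sum_k\frac{t^2(k)}{T^2(k)}\le\sum_k\Big(\frac1{T(k-1)}-\frac1{T(k)}\Big)\le1 .
$$
By (2), $|e(k)|\le K\sqrt{N(k)}$. Hence (6) gives $\sqrt{N(k)}\,e(k)h(k)\ge c\,e^2(k)$. Expand $\|\tilde\theta(k)\|^2$, treat the replacement of zeros as in Proposition 3, and apply Lemma 1 i). Almost surely, $\|\tilde\theta(k)\|$ converges and
$$
\sum_k\frac{e^2(k)}{H(k)T(k)}<\infty. \tag{18}
$$

The input is obtained by filtering $y^*+e$ through $1/G$. By the Cauchy–Schwarz inequality, there are a constant $K_3$ and a summable sequence $\pi_j\ge0$ such that
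$$
N(k)\le K_3+v(k),\qquad v(k)=\sum_{j\le k}\pi_{k-j}e^2(j).
$$
Since $H(k)T(k)$ is nondecreasing, (18) also holds with $v(k)$ in place of $e^2(k)$. Considering the cases $v(k)\le K_3$ and $v(k)>K_3$ separately gives
$$
t^2(k)\le\frac{4K_3^2}{k^{2\gamma}}+\frac{2v(k)}{H(k)} .
$$
Therefore $\sum_kt^2(k)/T(k)<\infty$. By the Abel–Dini theorem, this series would diverge if $T(k)\to\infty$. So $T(k)$ is bounded, and $t(k)\to0$.

As $H(k)$ increases to infinity, it follows that $\max_{j\le k}N(j)=o(H(k))$, and hence $H(k)\sim k^\gamma$. We obtain
$$
\sum_kk^{-\gamma}\big(e^2(k)+v(k)\big)<\infty. \tag{19}
$$
Kronecker's lemma gives the first two assertions.

Now assume the excitation condition. Since $\sum k^{-\gamma}=\infty$, (19) gives times $k_l\to\infty$ such that $e(j)$ and $v(j)$ tend to zero uniformly on the windows $|j-k_l|\le N_0+d$. On these windows, $\phi(j)$ is bounded. The steps of the estimator tend to zero, so $\phi^\top(j)\tilde\theta(k_l)\to0$ uniformly there.

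By (16), $\mathcal Y^\top(i)\tilde\theta(k_l)\to0$ for $k_l<i\le k_l+N_0$. Hence $\tilde\theta(k_l)\to0$. Since $\|\tilde\theta(k)\|$ converges, $\tilde\theta(k)\to0$. It follows that $\bar e(k)\to0$, so there are finitely many records. By (7), the input is bounded and $e(k)\to0$. ∎

## 5 Examples

The two examples below show that the instability occurs for familiar schemes. Both are established by proof, and no numerical simulation is used.

**Example 1 (three standard estimators).** Let Assumptions 1, 4 and 5 hold, and fix $\alpha,\beta>0$ and $\hat\theta(0)\in\Omega$. Consider
$$
\hat\theta(k)=\Pi_\Omega^{R(k)}\big(\hat\theta(k-1)+\beta R^{-1}(k)\phi(k)\varepsilon(k)\big),
$$
where the projection is in the norm $\|\cdot\|_{R(k)}$.

(a) The choice $R(k)=(1+\alpha\sum_{j\le k}\|\phi(j)\|^2)I$ gives the gradient estimator with the normalization of [2], of the type studied in [9].

(b) The choice $R(k)=I+\alpha\sum_{j\le k}\phi(j)\phi^\top(j)$ gives the quasi-Newton estimator. For $m=1$ and $\alpha=\beta^2$, it is the recursion of [10] with a constant gain.

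(c) For log-concave $f$, the penalized maximum likelihood estimator minimizes
$$
\frac\alpha2\|\vartheta-\hat\theta(0)\|^2+\sum_{j\le k}l_{S(j)}(\phi^\top(j)\vartheta)
$$
over $\Omega$. Here $l_p(x)=-\ln[F(C_{p+1}-x)-F(C_p-x)]$, with $C_0=-\infty$ and $C_{m+1}=\infty$.

*The conclusion of Theorem 1 ii) holds for each of these estimators.*

*Proof.* In cases (a) and (b), nonexpansiveness gives
$$|r(k)|\le\beta m\,\phi^\top(k)R^{-1}(k)\phi(k)\le\beta m/\alpha.$$
So these estimators have profile $\chi(t)=1/t$.

To prove consistency, take an input of period $N$ with spanning regressors. Then $R(k+N)-R(k)=N\bar R$ for $k\ge d$, with $\bar R>0$. Thus $R(k)=k\bar R+O(1)$, and the estimate moves by $O(1/k)$ per step. The errors $e(k)$ are bounded, so $e(k)h(k)\ge c\,e^2(k)$. For $W(k)=\|\tilde\theta(k)\|^2_{R(k)}$,
$$
W(k)\le W(k-1)+\|\tilde\theta(k-1)\|^2_{R(k)-R(k-1)}-2\beta e(k)\varepsilon(k)+O(1/k).
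$$
Sum over one period, and use $\|\tilde\theta(k)\|_{\bar R}^2=W(k)/k+O(1/k)$. For some $c\in(0,N)$, this gives
$$
\mathbb EW(k+N)\le\Big(1+\frac{N-c}k\Big)\mathbb EW(k)+O(1/k).
$$
Hence $\mathbb EW(k)=O(k^{1-c/N})$, and $\mathbb E\|\tilde\theta(k)\|^2\to0$.

In case (c), each $l_p$ is convex, because convolution preserves log-concavity [22]. Write $x=\phi^\top(k)\hat\theta(k-1)$ and $r=r(k)$, and suppose that $|x|\le Y$. Adding the first-order optimality inequalities at times $k-1$ and $k$ gives
$$
\frac{\alpha r^2}{d\,\rho^2(k)}\le\alpha\|\hat\theta(k)-\hat\theta(k-1)\|^2\le-r\,l'_{S(k)}(x+r).
$$
Suppose that $r$ is large and positive. If $S(k)<m$, the right side is negative, which is impossible. If $S(k)=m$, then
$$-l'_m(x+r)=\frac{f(C_m-x-r)}{1-F(C_m-x-r)}\le K\exp(-cr),$$
since a log-concave density has exponential tails. Negative $r$ is handled in the same way. Hence $|r|\le K_Y(1+\ln\rho(k))$, and the estimator has profile $\chi(t)=t^{-1/2}$.

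Under a periodic input with spanning regressors, the frequencies of the finitely many pairs $(\phi(j),S(j))$ converge almost surely. The objective divided by $k$ therefore converges uniformly on $\Omega$ to the averaged expected negative log-likelihood. Its unique minimizer is $\theta$, because the law of $S(j)$ determines $\phi^\top(j)\theta$. So the estimator is consistent.

Neither profile satisfies (13), so Theorem 1 ii) applies. ∎

This does not contradict [9, 10], where the regressors are assumed bounded. It shows that the closed loop need not satisfy that assumption.

**Example 2 (projection onto minimum phase parameters).** Let Assumption 1 hold. Take $d=3$, and
$$
\Omega=\{[1,t,1/2]^\top:|t|\le1\},\qquad\theta=[1,0,1/2]^\top,\qquad\hat\theta(0)=[1,1,1/2]^\top .
$$
The set $\Omega$ is convex and compact. For every point of it, both zeros of $G$ have modulus $\sqrt2$. Consider the recursion of [8] with quantizer weights $\beta_p=-\beta p$, where $\beta>0$:
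$$
\hat\theta(k)=\Pi_\Omega\big(\hat\theta(k-1)+\beta\phi(k)\varepsilon(k)/k\big).
$$
*Let $y^*(1)=U$ and $|y^*(k)|\le Y$ for $k\ge2$. As $U\to\infty$, the input grows exponentially with probability $1-O(U^{-2})$.*

*Proof.* Put $U_k=\frac12U(5/4)^{k-2}$. By Chebyshev's inequality, the event $\{|w(k)|\le U_k/2\text{ for all }k\ge2\}$ has probability $1-O(U^{-2})$. Work on this event, with $U$ large. Let $t_k=\hat\theta(2,k)$ and $\mu_k=-t_{k-1}u(k)/u(k-1)$. We show by induction that, for $k\ge2$,
$$
|t_{k-1}|=1,\qquad|u(k-1)|\ge U_k,\qquad\mu_k\in[0.95,1.6],
$$
and that $\mu_k\ge5/4$ for $k\ge3$. For $k=2$, we have $t_1=1$, $u(1)=U$ and $\mu_2=1-y^*(2)/U$.

Suppose that the assertions hold up to time $k$. Then $|u(k)|\ge0.95\,U(5/4)^{k-2}\ge U_{k+1}$. The error $e(k)=-t_{k-1}u(k-1)$ is so large that $S(k)$ takes the extreme value on the side of $e(k)$. Thus $\varepsilon(k)$ has the sign of $e(k)$, and
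$$|\varepsilon(k)|\ge c_0:=\min\{g(-Y),\,m-g(Y)\}>0.$$
Before projection, the increment of $t_{k-1}$ has sign $-t_{k-1}$ and size at least $\beta c_0U_k/k\ge2$. Hence $t_k=-t_{k-1}$. The law (2) now gives
$$
\mu_{k+1}=1+\frac1{2\mu_k}-\frac{t_k\,y^*(k+1)}{u(k)} .
$$
The last term has modulus at most $0.05$, so $\mu_{k+1}\in[1.25,1.6]$. This completes the induction. ∎

Thus the difficulty noted in [8] already appears at order three. Projection onto a convex set of minimum phase parameters does not by itself bound the input.

## 6 Conclusion

Under a fixed finite quantizer, the stability of certainty equivalence depends on how strongly the estimator reacts to large regressors. On the parameter sets of Assumptions 4 and 5, condition (13) is the exact requirement on the profile, and the three standard estimators of Example 1 fail it. With suitable gains, the unmodified control law tracks every bounded reference for every plant satisfying Assumption 3. It needs no projection, switching or probing, provided that the noise satisfies Assumption 1.

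Two questions are left open. The first is whether a projection-free scheme can have bounded moments and the mean square estimation rate $O(1/k)$ of [8], since the projection-free results here are almost sure and asymptotic. The second is whether self-stabilization persists under parameter drift or an incorrectly specified noise law.
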